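# One Temperature Is Optimal: Uniformity of the Robust Contrastive Loss at Every Radius in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust contrastive loss of Qiu et al. (2023) gives every anchor its own temperature, determined by a KL constraint of radius $\rho$. We ask whether an optimal embedding ever uses this freedom. We prove that, above an absolute dimension $d_0$ and for **every** radius, it does not: the unique minimizer has aligned views, uniform features and one common temperature. This follows from a sharp inequality that extends the uniformity theorem of Wang and Isola to arbitrary anchor-dependent temperatures. The inequality fails on the circle, so a condition on the dimension is necessary. The main new tool is a structure theorem: in high dimension, after conditioning on suitable features, every cumulant of the similarity between two embeddings is a positive definite kernel. The proof uses compactness and gives no numerical value for $d_0$.

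## 1. Introduction

Contrastive learning pulls two views of a sample together and pushes different samples apart. With one global temperature, its ideal solution is known: the views coincide, and the features are uniform on the sphere (Wang & Isola, 2020).

Qiu et al. (2023) argue that frequent and rare semantics call for different temperatures. Using distributionally robust optimization (DRO), they derive the *robust global contrastive objective* (RGCO)

$$\frac1n\sum_{i=1}^n\Big\{\tau_i\log \mathbb E_{z\in\mathcal S_i^-}\,e^{h_i(z)/\tau_i}+\rho\tau_i\Big\},\qquad \tau_i\ge\tau_0>0 .$$

Here $\mathcal S_i^-$ contains the negatives of anchor $i$, and $h_i(z)$ is the similarity to $z$ minus the similarity to the positive view. Their algorithm, iSogCLR, optimizes the encoder and all temperatures jointly, and converges to a stationary point.

The global minimizers are not described there. On uniform features every anchor selects the same temperature. On other configurations, individual temperatures can only lower the loss, so they could move the optimum. On the circle they do. We therefore ask: *in high dimension, can individualized temperatures make any embedding better than the uniform one?*

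Our contributions are as follows.

- We prove that they cannot, for all radii and temperature floors at once (Theorem 1 and Corollary 1).
- We prove a structure theorem for inner products of high-dimensional random vectors (Theorem 2). It handles radii of constant order, as used in practice, where neither a small-radius nor a large-radius expansion applies.

## 2. Related Work

**Uniformity.** The closest results concern a single temperature: Wang & Isola (2020), Lu & Steinerberger (2022), and the uniqueness statement of Zhao et al. (2026). Maximum diversity (Leinster & Meckes, 2016) is a related problem with a fixed symmetric kernel. Individual temperatures make the kernel asymmetric and dependent on the embedding.

**Temperatures and DRO.** Wu et al. (2023) also interpret the temperature as a Lagrange multiplier, and Qiu et al. (2024) predict it with a network. The same calibration defines the entropic affinities of Hinton & Roweis (2002). Our averaging of two temperatures appears in the symmetric affinities of Van Assel et al. (2023). Combining Sinkhorn scaling with positive definiteness follows Feydy et al. (2019).

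**Polynomials in Many Variables.** Gaussian polynomials with vanishing contractions behave like Gaussian variables (Nualart & Peccati, 2005), and general polynomials decompose into such pieces (De & Servedio, 2014). Erman et al. (2019) use derivations to show that ultraproducts of polynomial rings are polynomial rings. We use a Hilbert space version of these ideas to study Gram kernels.

## 3. Preliminaries

Let $X\sim\mu$ be an embedded view on $\mathbb S^{d-1}$, let $T$ be its temperature, and put $\mathbf c=\mathbb EX$. A prime denotes an independent copy, and $\mathbb E'$ integrates over that copy only. Write $t=\langle X,X'\rangle$ and $\bar T=(T+T')/2$, and use bars likewise for other variables. Let $\sigma$ be the uniform law, and define

$$V_\mu(x,\tau)=\tau\log\mathbb E'e^{\langle x,X'\rangle/\tau},\qquad \Phi(\tau)=V_\sigma(x,\tau)=\tau\log Z(1/\tau),$$

$$Z(\beta)=\sum_{j\ge0}\frac{\beta^{2j}}{2^j\,j!\;d(d+2)\cdots(d+2j-2)}.\tag{1}$$

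The function $V_\mu(x,\cdot)$ is convex and nonincreasing, and $\Phi$ is strictly convex. For every probability density $k$ with respect to $\mu$, the Gibbs variational inequality gives

$$V_\mu(x,\tau)\ge\mathbb E'\big[k\,(\langle x,X'\rangle-\tau\log k)\big].\tag{2}$$

With $X^+$ the positive view, the population RGCO is

$$F=\mathbb E\big[V_\mu(X,T)-\langle X,X^+\rangle+\rho T\big].$$

We use the known single-temperature result (Wang & Isola, 2020, Theorem 1; Zhao et al., 2026, Lemma 4):

$$\mathbb E V_\mu(X,\tau)\ge\Phi(\tau)\ \text{ for constant }\tau>0,\text{ with equality only if }\mu=\sigma.\tag{3}$$

"PD" means positive semidefinite, and $P\succeq Q$ means that $P-Q$ is PD. Sums and products of PD kernels are PD, and a PD kernel has nonnegative mean over an i.i.d. pair. The kernel $1/\bar T=2\int_0^\infty e^{-sT}e^{-sT'}ds$ is PD.

## 4. Optimality of a Common Temperature

### 4.1. Formulations

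**Theorem 1.** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$. Let $(X,T)$ have any joint law with $X\in\mathbb S^{d-1}$ and with $T>0$ integrable and bounded away from zero. Then*

$$\mathbb E\Big[T\log\mathbb E'e^{\langle X,X'\rangle/T}\Big]\ \ge\ \Phi(\mathbb ET).$$

*Equality holds if and only if $X$ is uniform and $T$ is almost surely constant.*

**Remark:** The inequality is false for $d=2$. Take $\rho=4$. Applying (2) to an arc of measure $e^{-\rho}$ gives $\Phi(\tau)+\rho\tau\ge1-\pi^2e^{-8}/6>0.9994$ for all $\tau$. Now put mass $e^{-5}$ at one point, with $T=2/5$, and the rest at its antipode, with $T\downarrow0$. In the limit,

$$\mathbb E[V_\mu(X,T)+\rho T]\le1-\tfrac25(1-\log2)e^{-5}<0.9992 .$$

**Corollary 1.** *Let $d\ge d_0$ and $\rho,\tau_0>0$. Let $\tau^\star$ minimize $\Phi(\tau)+\rho\tau$ over $\tau\ge\tau_0$.*

1. *Among all laws of $(X,X^+,T)$ with $T\ge\tau_0$, the objective $F$ is minimal exactly when $X=X^+$, $X\sim\sigma$ and $T=\tau^\star$.*
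2. *Give each of $n$ samples the same fixed number of freely embedded views, and average the RGCO over pairs of views. For any global minimizers, as $n\to\infty$, the empirical feature law converges to $\sigma$ and $\max_i|\tau_i-\tau^\star|\to0$.*

**Remark:** Nothing is assumed about the frequencies of the semantics. If the encoder class contains an aligned, uniform encoder, every population minimizer uses one temperature. A spread of learned temperatures must then come from finite samples or incomplete optimization.

### 4.2. An Intuitive Explanation

A function of the form $\tau\log\mathbb Ee^{t/\tau}$ is convex in $\tau$. Two anchors therefore pay, on average, at least what they would pay at the temperature $\bar T$. The kernel $e^{t/\bar T}$ is PD, which favors the uniform law.

The obstacle is the logarithm, which does not preserve positive definiteness. We show that in high dimension it does, once the kernel is averaged conditionally on suitable features.

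## 5. Positive Definite Cumulants

**Theorem 2.** *Along a sequence $d\to\infty$, let $X_d\in\mathbb R^d$ be random vectors with $|X_d|^2=s_d\sqrt d$ for constants $s_d\to s$. Let $Y_d$ be tight, jointly defined labels in a fixed Euclidean space. Suppose that $t_d=\langle X_d,X_d'\rangle$ satisfies $\sup_d\mathbb Et_d^{2n}<\infty$ for every $n$.*

*Then $Y_d$ can be extended by countably many functions of $X_d$ to a label $\xi_d$ such that, along a subsequence, $(\xi_d,\xi_d',t_d)\to(\xi,\xi',t)$ in law. The conditional cumulants of $t$ given $(\xi,\xi')$ have the form*

$$\kappa_n=s^2\,\mathbf 1_{n=2}+\kappa_n^\circ,\qquad \kappa_n^\circ=\sum_j g_{n,j}(\xi)\,g_{n,j}(\xi'),$$

*and each series converges in $L^p$ for all $p<\infty$.*

**Remark:** Formally, the conditional loss of a pair is $\sum_n\kappa_n\bar T^{1-n}/n!$. The term $s^2/(2\bar T)$ is the loss of uniform features. Every other term is PD and so has nonnegative mean. Appendix C justifies this calculation, and then removes the asymptotic error to obtain exact optimality in finite dimension.

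## 6. Conclusion

In all sufficiently high dimensions, the robust contrastive objective has the same ideal embedding as the single-temperature loss, at every radius. Three questions remain open. We have no numerical bound on $d_0$, so the theorem does not certify any particular dimension used in experiments. We do not know whether $d_0=3$ suffices. We also do not treat the bimodal objective with two different encoders.

---

## A. Proof of Theorem 2

Give the homogeneous polynomials of degree $n$ on $\mathbb R^d$ the inner product $\langle P,Q\rangle=P(\partial)Q$. The norm is $\sqrt{n!}$ times the Hilbert–Schmidt norm of the symmetric coefficient tensor, and the reproducing kernel is $\langle x,y\rangle^n/n!$. Multiplication is bounded by constants depending only on the degrees. Multiplication by $P$ has adjoint $P(\partial)$.

Fix a free ultrafilter, and let $\mathcal H_n$ be the Hilbert ultraproduct of these spaces. For $n\ge1$, call $P\in\mathcal H_n$ *primitive* if it is orthogonal to every product of two elements of positive degree. Choose an orthonormal basis $(P_j)$ of the primitives in each degree. Include $|x|^2/\sqrt{2d}$, which is primitive and has norm one.

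**Step 1: the monomials $P^\alpha/\sqrt{\alpha!}$ form an orthonormal basis.** They span a dense subspace, by induction on the degree.

Let $P$ be primitive of degree $n$, and let $0<i<n$. View its tensor as a matrix $P_{(i)}$ with $i$ row indices. Testing primitivity against the top singular vectors shows that $\|P_{(i)}\|_{\rm op}\to0$ along the ultrafilter.

Expand $P(\partial)(QR)$ by the Leibniz rule. The term with $i$ derivatives on $Q$ and $n-i$ on $R$ is a constant multiple of a symmetrized matrix product $Q\,P_{(i)}R$. Its norm is at most $C\|Q\|\,\|P_{(i)}\|_{\rm op}\|R\|$. Hence $P(\partial)$ is a derivation on $\bigoplus_n\mathcal H_n$.

Moreover, $P_j(\partial)P_l=\delta_{jl}$. This is immediate unless $\deg P_j<\deg P_l$, and in that case $\langle P_j(\partial)P_l,Q\rangle=\langle P_l,P_jQ\rangle=0$ for all $Q$. Thus $P_j(\partial)P^\alpha=\alpha_jP^{\alpha-e_j}$, and orthonormality follows by induction.

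**Step 2: the limit.** For uniformly bounded random variables $f$, the functional $P\mapsto\mathbb E[fP(X_d)]$ has squared norm $\mathbb E[ff't_d^n]/n!$. This is bounded, so the functional defines an element of $\mathcal H_n$. In particular, each $P_j(X_d)$ has bounded moments of every order.

Bessel's inequality for the elements $P_j^2/\sqrt2$ shows that $\lim\mathbb EP_j(X_d)^2>0$ for only countably many $j$. By Cauchy–Schwarz, all the functionals above vanish on monomials involving any other $j$.

Append these countably many $P_j(X_d)$ to $Y_d$, obtaining $\xi_d$. The laws of $(\xi_d,\xi_d',t_d)$ are tight. They converge along the ultrafilter, and hence along a subsequence to the same limit. Write $P_j$ also for the limiting coordinates. For bounded continuous functions $f,h$ of $\xi$, Parseval's identity gives

$$\frac{\mathbb E[fh't^n]}{n!}=\sum_{\deg P^\alpha=n}\frac{\mathbb E[fP^\alpha]\;\mathbb E[hP^\alpha]}{\alpha!}.\tag{4}$$

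Define $\kappa_n=n!\sum_{\deg P_j=n}P_jP_j'$. For a finite set $I$ of indices of degree $n$,

$$\mathbb E\Big(\sum_{j\in I}P_jP_j'\Big)^{2r}=(2r)!\sum_{|\alpha|=2r,\ \operatorname{supp}\alpha\subset I}\frac{(\mathbb EP^\alpha)^2}{\alpha!}.$$

The right side is part of the convergent series (4) with $f=h=1$. So the series for $\kappa_n$ is Cauchy in $L^{2r}$.

Identity (4) now says that $\mathbb E[t^n\mid\xi,\xi']/n!$ is the coefficient of $b^n$ in the formal series $\exp\sum_m\kappa_mb^m/m!$. Thus the $\kappa_n$ are the conditional cumulants. Finally, $|x|^2/\sqrt{2d}$ has the constant limit $s/\sqrt2$ and contributes $s^2$ to $\kappa_2$. ∎

## B. Minimizers and Kernels

Fix $\tau_*\ge\tau_0>0$, and put $A=Z'/Z$ and

$$\beta_*=1/\tau_*,\qquad \rho=-\Phi'(\tau_*),\qquad u_*=\Phi(\tau_*)+\rho\tau_*=A(\beta_*).$$

Thus $u_*=\min_\tau(\Phi(\tau)+\rho\tau)$. Define

$$U(\mu)=\mathbb E\min_{\tau\ge\tau_0}\{V_\mu(X,\tau)+\rho\tau\}.$$

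The derivative in $\tau$ of the expression in braces is $\rho$ minus the KL divergence from $\mu$ of the Gibbs law proportional to $e^{t/\tau}\mu$. This divergence is at most $2/\tau$. So the minimizing temperature lies in $[\tau_0,2/\rho]$, and it is unique and continuous in $X$. It follows that $U$ is weakly continuous and attains its minimum.

In Appendices B–E, **$\mu$ is a minimizer of $U$**, $T$ is its minimizing temperature, and

$$V=V_\mu(X,T),\qquad p=e^{(t-V)/T},\qquad p'=e^{(t-V')/T'} .$$

Our goal is to show that $T$ is constant. Other symbols are local to each proof.

**Lemma 1.** *Almost surely:*

1. *$\mathbb E'[p\log p]\le\rho$, and $T,\tau_*\le2/\rho$.*
2. *$V\ge\langle X,\mathbf c\rangle$, and $|\mathbf c|^2+\rho\mathbb ET\le\mathbb EV+\rho\mathbb ET\le u_*$.*
3. *$V+\rho T+\mathbb E'[T'p']=U(\mu)+\mathbb ET$. In particular, $V\le u_*+\mathbb ET$.*

*Proof.* Part 1 follows from the derivative just computed. Part 2 follows from Jensen's inequality and $U(\sigma)=u_*$.

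For part 3, freeze the functions $T$ and $V$. Since $\log x\le x-1$, every probability measure $\nu$ satisfies

$$U(\nu)\le\iint[V+\rho T+T(p-1)]\,d\nu\,d\nu,$$

with equality at $\nu=\mu$. So $\mu$ minimizes the right side. Its first variation along $(1+\epsilon\psi)\mu$, for bounded $\psi$ of mean zero, gives the identity. ∎

**Lemma 2.** *For bounded $\psi\ge0$,*

$$|\mathbb E\psi X|^2\le\mathbb E\psi\;\mathbb E[\psi V]+\mathbb E[\psi T]\;\mathbb E[\psi\log(\psi/\mathbb E\psi)].\tag{5}$$

*Consequently:*

1. *If a bounded $\psi$ of either sign is supported on $\{T\le T_1\}$, then $|\mathbb E\psi X|^2\le2(u_*+\mathbb ET+T_1)\,\mathbb E\psi^2$.*
2. *If an event $S$ has probability $f$, then*
$$-\mathbb E[\mathbf 1_SV]\le\min\big(|\mathbf c|,|\mathbb E\mathbf 1_{S^c}X|\big)\sqrt{f\log(1/f)\;\mathbb E[\mathbf 1_ST]} .$$

*Proof.* Apply (2) with $k=\psi'/\mathbb E\psi$ and integrate against $\psi$ to get (5). By Jensen's inequality, the last factor in (5) is at most $\mathbb E\psi\,\log\big(\mathbb E\psi^2/(\mathbb E\psi)^2\big)\le\|\psi\|_2$. Part 1 follows by splitting $\psi$ into its positive and negative parts.

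For part 2, assume $\mathbb E[\mathbf 1_SV]<0$ and put $\mathbf c_S=\mathbb E\mathbf 1_SX$. Then (5) gives $|\mathbf c_S|^2\le f\log(1/f)\,\mathbb E[\mathbf 1_ST]$. Also $\mathbb E[\mathbf 1_SV]\ge\langle\mathbf c_S,\mathbf c\rangle\ge\langle\mathbf c_S,\mathbf c-\mathbf c_S\rangle$. ∎

For $D>0$ and $0<r<1$, put

$$J(r)=-\tfrac12\log(1-r^2),\qquad M_r(t)=\exp\Big(dJ(r)+\frac{Dr(t-r)}{1-r^2}\Big).$$

**Lemma 3.** *Let $P_r$ be either $M_r(t)$ or $M_r(t)\,e^{Dr^2t/(1-r^2)}$, and let $W(r)$ be its mean under $\sigma$. Then $W\ge1$. Fix $z_*>1$, and write $\hat r=2/(z+z_*)$. As kernels in $(x,z)\in\mathbb S^{d-1}\times(1,\infty)$,*

$$P_{1/\bar z}(t)\ \succeq\ \frac{W(\hat r)W(\hat r')}{W(1/z_*)}+Dz_*\,\hat r\hat r'\,t .$$

*Proof.* Mehler's formula for the orthonormal Hermite polynomials reads

$$M_r(t)=\sum_\alpha r^{|\alpha|}h_\alpha(\sqrt Dx)\,h_\alpha(\sqrt Dx').$$

In both cases, therefore, $P_r=\sum_jr^j\Pi_j(t)$ with rotation-invariant PD kernels $\Pi_j$, where $\Pi_0=1$ and $\Pi_1=Dt$. Each $\Pi_j$ has nonnegative mean and remains PD when that mean is subtracted. Hence $P_{1/\bar z}\succeq W(1/\bar z)+Dt/\bar z$.

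Every PD kernel $Q$ satisfies $Q\succeq Q(\cdot,z_*)Q(z_*,\cdot)/Q(z_*,z_*)$. Apply this to $W(1/\bar z)$ and to $1/\bar z$. ∎

## C. Radii of Constant Order

Consider a sequence of minimizers with $d\to\infty$ and $\rho\to\rho_\infty\in(0,\infty)$. By (1), $Z(b\sqrt d)\to e^{b^2/2}$ locally uniformly in $b\in\mathbb C$. Since $\rho$ is increasing in $\beta_*$, it follows that $\beta_*^2/d\to2\rho_\infty$.

Divide $X$ by $\sqrt{\tau_*}$, and divide $t,T,V,\Phi,u_*$ by $\tau_*$. This preserves Lemma 2, the entropy bound, and parts 2 and 3 of Lemma 1. In these units, $u_*\to2\rho_\infty$, and $\Phi(\tau)\to\rho_\infty/\tau$ locally uniformly with all derivatives.

**Lemma 4.** *In $L^1$, $T\to1$ and $V\to\rho_\infty$. For every fixed $M$, the kernel $Tp-1$, with both variables restricted to $\{T\le M,\ V\ge-M\}$, tends to zero in operator norm on $L^2(\mu)$.*

*Proof.* By Lemma 1, $\mathbb ET$ and $|\mathbf c|$ are bounded, and $V$ is bounded above. By Lemma 2(2), $V$ is uniformly integrable. Pass to a subsequence on which $(T,V)$ converges in law. The limit satisfies

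$$\mathbb EV+\rho_\infty\mathbb ET\le2\rho_\infty.\tag{6}$$

**Step 1: cumulants.** Condition on $\{T\le M,\ |V|\le M\}$, where $M$ is a large continuity point. Let $\pi_M$ be the limiting probability of this event, and write $\hat{\mathbb E}$ for the conditioned expectation.

On this event, $\mathbb E'e^{t/M}\le e$, which bounds all moments of $t_+$. Since $\hat{\mathbb E}t^{2n+1}\ge0$, it also bounds all moments of $t_-$. So Theorem 2 applies with labels $(T,V)$ and $s^2=2\rho_\infty$. Until Step 3 we work in its limit.

Put $\Lambda(b)=\log\hat{\mathbb E}[e^{bt}\mid\xi,\xi']$ and $T_\epsilon=T+\epsilon$. Monotonicity of $V_\mu$ in $\tau$ and Fatou's lemma give

$$\hat{\mathbb E}'e^{\Lambda(1/T_\epsilon)}\le e^{V/T_\epsilon}/\pi_M.\tag{7}$$

Apply Jensen's inequality, symmetrize, and use the convexity of $\tau\Lambda(1/\tau)$. With $b=1/\bar T_\epsilon$, this gives

$$\hat{\mathbb E}[V-T_\epsilon\log\pi_M]\ \ge\ \hat{\mathbb E}[T_\epsilon\Lambda(1/T_\epsilon)]\ \ge\ \hat{\mathbb E}[\Lambda(b)/b].\tag{8}$$

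We next justify expanding $\Lambda(b)$. Let $w=(T_{\epsilon/2}T'_{\epsilon/2})^{-1/2}$, so that $b\le\theta w$ for a constant $\theta<1$. Since $w$ lies between $1/T_{\epsilon/2}$ and $1/T'_{\epsilon/2}$, (7) gives $\hat{\mathbb E}e^{wt}<\infty$. Odd Taylor polynomials lie below the exponential, and every $\hat{\mathbb E}(wt)^n$ is nonnegative. Hence $\hat{\mathbb E}\cosh(wt)<\infty$.

Every monomial in the kernels $w^n\kappa_n$ has nonnegative mean. The moment–cumulant formula therefore yields

$$\tfrac12\,\hat{\mathbb E}(w^n\kappa_n/n!)^2\le\hat{\mathbb E}(wt)^{2n}/(2n)!\le C .$$

So the cumulant series converges at $b$ in $L^2$, and almost surely has radius of convergence greater than $b$. By analytic continuation it equals $\Lambda(b)$. Thus

$$\hat{\mathbb E}[\Lambda(b)/b]=\rho_\infty\hat{\mathbb E}b+\sum_{n\ge1}\hat{\mathbb E}[b^{n-1}\kappa_n^\circ]/n!\ \ge\ \rho_\infty\hat{\mathbb E}b .$$

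Let $\epsilon\to0$ and then $M\to\infty$ in (8). We get $\mathbb EV\ge\rho_\infty\mathbb E[1/\bar T]$, so (6) gives $\mathbb E[\bar T+1/\bar T]\le2$. Hence $T=1$ and $\mathbb EV=\rho_\infty$ in the limit. Equality in (6) also forces the original means $\mathbb ET$ to converge to $1$.

**Step 2: rigidity.** Put $g=e^{-V/2}$. Use (7) with $\epsilon\to0$, the bound $gg'\le(g^2+g'^2)/2$, and the same termwise positivity. For every $n$,

$$\frac1{\pi_M}\ge\hat{\mathbb E}[gg'e^t]\ge e^{\rho_\infty}\Big((\hat{\mathbb E}g)^2+\frac{\hat{\mathbb E}[gg'(\kappa_n^\circ)^2]}{2\,n!^2}\Big).$$

Letting $M\to\infty$ gives $\mathbb Ee^{-V/2}\le e^{-\mathbb EV/2}$. So $V=\rho_\infty$ in the limit, which completes the $L^1$ claim. Then $\pi_M=1$ for large $M$, and the same display forces every $\kappa_n^\circ$ to vanish. Thus $t$ has the law of $N\sim\mathcal N(0,2\rho_\infty)$ and is independent of $(\xi,\xi')$.

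**Step 3: the operator norm.** The argument applies to every subsequence, with any additional bounded labels. For bounded continuous $h$, the kernel $h(t)-\mathbb Eh(N)$ therefore tends to zero as a map $L^\infty\to L^1$. It is bounded as a map $L^1\to L^\infty$. By Riesz–Thorin interpolation, it tends to zero on $L^2$.

For fixed $L$, the kernel $T\min(p,L)-\min(e^{t-\rho_\infty},L)$ is bounded on our set and tends to zero in probability. Hence it tends to zero in Hilbert–Schmidt norm.

The remainder $T(p-L)_+$ has row integrals at most $M(\rho+1)/\log L$, by Lemma 1(1). Its column integrals are bounded, by Lemma 1(3). The Schur test bounds its norm by $C/\sqrt{\log L}$. Let $L\to\infty$, and use $\mathbb Ee^{N-\rho_\infty}=1$. ∎

**Lemma 5.** *For all large $d$ in this sequence, $T$ is constant.*

*Proof.* Rescale once more, by a factor tending to one, so that $\mathbb ET=1$. Let $L$ be the tangent line to $\Phi$ at $1$, and put

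$$y=L(T)-V,\qquad \delta=(T-1,\,y).$$

Since $u_*\le\Phi(1)+\rho$, Lemma 1 gives $\mathbb Ey\ge0$. For a large fixed $M$, define

$$\mathcal A=\{T\le M,\ V\ge-1\},\qquad \Delta=\mathbb E[\mathbf 1_{\mathcal A}|\delta|^2]+\mathbb E[\mathbf 1_{\mathcal A^c}(1+T+|V|)].$$

By Lemma 4, both $\Delta$ and $\mathbb Ey$ tend to zero. We show that eventually $\Delta=0$. Below, $c_1$ and $C$ denote positive constants independent of $d$.

**Step 1: a kernel that is tight at $\sigma$.** Let $\lambda$ be $d$ times the unscaled mean temperature, so that $\lambda\to\infty$ and $d/\lambda^2\to2\rho_\infty$. Take the second kernel in Lemma 3, with $D=d$, $z=1+\lambda T$ and $z_*=1+\lambda$. It equals $H(\bar T)e^{t/\bar T}$, where

$$\log H(\tau)=dJ(r)-\frac{dr^2}{1-r^2},\qquad r=\frac1{1+\lambda\tau}.$$

Its spherical mean $\omega(\tau)=H(\tau)e^{\Phi(\tau)/\tau}$ tends to $1$ locally uniformly with all derivatives. Moreover,

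$$-\log H(\tau)\ge\frac{d/\lambda^2}{2\tau(\tau+2/\lambda)}.\tag{9}$$

Put $\hat T=(T+1)/2$, $f=\omega(\hat T)/\sqrt{\omega(1)}$ and $G=H(\bar T)e^{t/\bar T}/(ff')$. For large $d$, Lemma 3 gives

$$G\succeq1+\tfrac12\gamma\gamma'\,t,\qquad \gamma=\frac{(1+\lambda)\,\omega(1)}{(1+\lambda\hat T)\,\omega(\hat T)}.\tag{10}$$

**Step 2: test weights.** Define

$$q=\mathbf 1_{\mathcal A}\,\hat T\exp\frac{\Phi(\hat T)-L(\hat T)+y/2}{\hat T}.$$

On $\mathcal A$ the vector $\delta$ is bounded. Strict convexity of $\Phi$ and of the exponential gives

$$2q\ge1+T+y+c_1|\delta|^2\quad\text{on }\mathcal A.\tag{11}$$

Let $K=(Tp+T'p')/2$. By convexity, $K\ge\bar Te^{(t-\bar V)/\bar T}$. On $\mathcal A\times\mathcal A$ we therefore have $qq'G\le RK$, where

$$R(\delta,\delta')=\frac{qq'H(\bar T)\,e^{\bar V/\bar T}}{\bar T\,ff'} .$$

The choice of $q$ makes $R(\delta,0)=R(0,\delta')=1$ exactly. The derivatives of $R$ up to order three are uniformly bounded where $\bar T\ge1/4$. By (9), $R$ itself is uniformly bounded everywhere. Hence

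$$R-1=\mathsf B(\delta,\delta')+O\big(|\delta||\delta'|(|\delta|+|\delta'|)\big)$$

for a uniformly bounded bilinear form $\mathsf B$. The operator bound in Lemma 4 now gives

$$\mathbb E[\mathbf 1_{\mathcal A}\mathbf 1'_{\mathcal A}K(R-1)]\le C|\mathbb E\mathbf 1_{\mathcal A}\delta|^2+o(\Delta)=o(\mathbb Ey+\Delta).$$

The last step uses $|\mathbb E\mathbf 1_{\mathcal A}\delta|\le\mathbb Ey+C\Delta$, which holds because $\mathbb ET=1$.

Put $\mathbf b=\mathbb E[q\gamma X]$. By (10),

$$2\mathbb Eq-1+\tfrac12|\mathbf b|^2\le\mathbb E[qq'G]\le\mathbb E[\mathbf 1_{\mathcal A}T]+o(\mathbb Ey+\Delta).$$

The slope of $L$ tends to $-\rho_\infty$. So, for $M$ large, $-y-1\ge c_1(1+T+|V|)-CV_-$ on $\mathcal A^c$. Combining these facts with (11) yields

$$\mathbb Ey+c_1\Delta+\tfrac12|\mathbf b|^2\le C\,\mathbb EV_-+o(\mathbb Ey+\Delta).\tag{12}$$

**Step 3: anchors with $V<0$.** Write

$$\mathbf c=\mathbf b+\mathbb E[\mathbf 1_{\mathcal A}(1-q\gamma)X]+\mathbb E[\mathbf 1_{\mathcal A^c}X].$$

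On $\mathcal A$ we have $|1-q\gamma|\le C|\delta|$. Lemma 2(1) and (5) therefore give $|\mathbf c|\le|\mathbf b|+C\sqrt\Delta$.

The event $S=\{V<0\}$ has vanishing probability. On it, $|\delta|$ is bounded away from zero, so $\mathbb E[\mathbf 1_ST]\le C\Delta$. By Lemma 2(2),

$$\mathbb EV_-=o\big(|\mathbf c|\sqrt\Delta\big)=o(|\mathbf b|^2+\Delta).$$

Thus (12) forces $\Delta=0$ for large $d$. ∎

## D. Large Radii

Return to the original units. Put

$$r_*=u_*,\qquad z_*=\frac1{r_*},\qquad D=\frac{\beta_*(1-r_*^2)}{r_*},\qquad \alpha=d-D,\qquad \tau(r)=\frac{1-r^2}{Dr}.$$

Then $\tau(r_*)=\tau_*$. Let $W$ be the spherical mean of $M_r$. A star denotes evaluation at $r_*$.

**Lemma 6.** *We have $0\le\alpha\le1$ and $W(r)\ge W_*e^{\alpha(J(r)-J_*)}$. Also $\rho=dJ_*-\log W_*\in[DJ_*,\,dJ_*]$.*

*Proof.* The Bessel ratio $A=I_{d/2}/I_{d/2-1}$ satisfies the classical identities

$$A'=1-A^2-(d-1)A/\beta,\qquad A/\beta=\sum_k2/(\beta^2+j_k^2),$$

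where the $j_k$ are the positive zeros of the Bessel function of order $d/2-1$. Also $A'>0$, since it is a variance. Hence $h=\beta A'/A$ lies in $(0,1]$, and $\beta(1-A^2)/A=d-1+h$. This proves the claim about $\alpha$.

The function $s=\beta(1/A+A)$ is increasing, and $\beta h'=d-1-(s-1)h$. Differentiating gives $\beta h''+sh'\le0$. So $h'(\beta)\exp\int_1^\beta s(v)\,dv/v$ is nonincreasing. It vanishes as $\beta\to0$, so $h'\le0$.

With $\beta=1/\tau(r)$, it follows that $A(\beta)-r$ has the weak sign of $\beta-\beta_*$. This difference is the $\beta$-derivative of $\log W-\alpha J$, which is therefore minimal at $r_*$. The formula for $\rho$ is direct. Its bounds follow from $W(0)=1\le W_*$. ∎

**Lemma 7.** *Along any sequence with $d\to\infty$ and $\rho\to\infty$, $T$ is eventually constant.*

*Proof.* Define $z>1$ by $\tau(1/z)=T$. Fix a large absolute constant $M\ge15$. Let $\mathcal A=\{z\le Mz_*\}$ and $f=\mu(\mathcal A^c)$.

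- If $r_*\ge1/2$, then $z-1\le DT\le2/J_*<14$, so $f=0$.
- If $r_*<1/2$, then $3z_*/4\le D\tau_*\le z_*$ and $u_*\le3\rho\tau_*$, so $\mathbb ET\le3\tau_*$. We have $T\le2M\tau_*$ on $\mathcal A$ and $T\ge M\tau_*$ off it. Hence $f\le3/M$.

Let $\hat{\mathbb E}$ and $\hat V$ be computed from $\mu(\cdot\mid\mathcal A)$, with the same $T$.

**Step 1: Sinkhorn scaling.** A continuous, symmetric, strictly positive kernel on a compact probability space has a continuous, symmetric, doubly stochastic scaling (Nussbaum, 1993). So there is $m>0$ such that $k=mm'M_{1/\bar z}(t)$ satisfies $\hat{\mathbb E}'k=1$. Put

$$\hat r=2/(z+z_*),\qquad \nu=m\sqrt{W_*}\,e^{\alpha(J(\hat r)-J_*)} .$$

By Lemmas 3 and 6, $k\succeq\nu_1\nu_1'+Dz_*mm'\hat r\hat r't$ for some $\nu_1\ge\nu$. Testing against $\nu_1$ gives $(\hat{\mathbb E}\nu_1^2)^2\le\hat{\mathbb E}[k\nu_1\nu_1']\le\hat{\mathbb E}\nu_1^2$. Testing also against $1$, we obtain

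$$\hat{\mathbb E}\nu^2\le1,\qquad Dz_*\big|\hat{\mathbb E}[m\hat rX]\big|^2\le2s,\qquad s:=1-\hat{\mathbb E}\nu\ge0.\tag{13}$$

**Step 2: a pointwise bound.** For a pair, write $r=1/\bar z$ and $\tau=\tau(r)$. Define

$$B=J_*-J(r)-J'(r)(r_*-r),\qquad S=J(r)+J_*-2J\Big(\frac2{\bar z+z_*}\Big),\qquad g=\log\frac\tau{\tau_*}-1+\frac{\tau_*}\tau .$$

The function $J(1/z)$ is convex in $z$, and $D\tau J'(r)=1$. Also $\tau\log(\nu\nu')\le2\tau\log\bar\nu\le2\tau g+2\tau_*(\bar\nu-1)$. Substituting the formula for $k$ gives

$$t-\tau\log k+\rho\tau\ \ge\ u_*+D\tau B-\tau(\alpha S+2g)-2\tau_*(\bar\nu-1).\tag{14}$$

Put $\eta(z)=(z-z_*)^2/(Dzz_*^2)$ and

$$\Gamma(r)=r-(1/r-r)J(r)=\frac r2+\sum_{j\ge1}\frac{r^{2j+1}}{2j(j+1)} .$$

Let $\Gamma^\circ(z)$ be $\Gamma(1/z)$ minus its tangent line at $z_*$. Direct calculation gives

$$D\tau B=\Gamma^\circ(\bar z)-DJ_*\eta(\bar z),\qquad \Gamma'(r_*)=J_*(1+z_*^2),\qquad \Gamma''(r)\ge\frac3{2D\tau(r)} .$$

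All temperatures involved are at most $2/\rho$. Taylor's formula in $r$ therefore gives, on the relevant range,

$$\Gamma^\circ(z)\ge\Big(DJ_*(1+z_*^2)+\frac{3\rho}{8z}\Big)\eta(z).\tag{15}$$

Since $J_*z_*^2\ge1/2$, this implies $\eta(\bar z)\le2\tau B$. Using the tangent to $J$ at $r$,

$$S\le B+J'(r)\frac{(r-r_*)^2}{r+r_*}\le B+\frac{\eta(\bar z)}\tau\le3B .$$

Both $g$ and $B$ vanish at $r_*$, and the ratio of their $r$-derivatives is $1+1/(rr_*)$. Thus $g\le(1+Mz_*^2)B$. Since $\rho\le dJ_*$, we have $Dr_*^2\to\infty$. Hence $\tau(\alpha S+2g)\le o(1)\,\Gamma^\circ(\bar z)$ uniformly.

**Step 3: averaging.** The temperature mismatch is

$$\tau-\bar T=\tfrac12\big(\eta(z)+\eta(z')\big)-\eta(\bar z)\ge0 .$$

Apply (2) with $k$ and symmetrize. Using (14), $k\log k\ge-1$ and $\rho\ge DJ_*$, we get

$$\hat{\mathbb E}[\hat V+\rho T]-u_*\ \ge\ 2\tau_*s+(1-o(1))\,\hat{\mathbb E}[k\,\Gamma^\circ(\bar z)]-(\rho+1)\,\hat{\mathbb E}\eta(z).$$

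Let $\hat z=(z+z_*)/2$. The function $\Gamma(1/z)$ is a Laplace transform of a positive measure, so $\Gamma^\circ(\bar z)-\Gamma^\circ(\hat z)-\Gamma^\circ(\hat z')$ is PD. Multiplying by $k$ gives $\hat{\mathbb E}[k\,\Gamma^\circ(\bar z)]\ge2\hat{\mathbb E}\Gamma^\circ(\hat z)$.

We have $\eta(z)=2(1+z_*/z)\,\eta(\hat z)$. Separating the cases $\max(z,z_*)\ge2$ and $\max(z,z_*)<2$ shows that

$$1+z_*^2+\frac3{4(z+z_*)}\ \ge\ 1+\frac{z_*}z+\frac{z_*^2}{25}\ \ge\ 1.02\Big(1+\frac{z_*}z\Big).$$

By (15) and $DJ_*\ge(1-1/d)\rho$, it follows that $0.99\cdot2\Gamma^\circ(\hat z)\ge(\rho+1)\eta(z)$ for large $d$ and $\rho$. Apply (15) once more to the remaining one percent. Eventually,

$$\hat{\mathbb E}[\hat V+\rho T]-u_*\ge2\tau_*(s+\Delta),\qquad \Delta:=\hat{\mathbb E}\frac{(z-z_*)^2}{z_*(z+z_*)}.\tag{16}$$

If $f=0$, this forces $z=z_*$, and we are done.

**Step 4: hot anchors.** Suppose $f>0$. Then $r_*<1/2$, $\hat r\le2/3$ and $W_*\le2$. Let

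$$\gamma=m\hat rz_*\sqrt{W_*}=\nu\,(\hat r/r_*)\,e^{-\alpha(J(\hat r)-J_*)} .$$

By (13), $|\hat{\mathbb E}\gamma X|^2\le C\tau_*s$ and $\hat{\mathbb E}(\nu-1)^2\le2s$. Hence $\hat{\mathbb E}(\gamma-1)^2\le C(s+\Delta)$. Once $\rho\ge M$, Lemma 2(1) gives

$$|\mathbb E\mathbf 1_{\mathcal A}X|^2\le C\rho\tau_*(s+\Delta),$$

with $C$ independent of $M$. By Lemma 2(2) and Young's inequality,

$$-\mathbb E[\mathbf 1_{\mathcal A^c}V]\le\frac\rho4\,\mathbb E[\mathbf 1_{\mathcal A^c}T]+C\,\frac{\log M}M\,\tau_*(s+\Delta).$$

On $\mathcal A$ we have $V\ge\hat V+T\log(1-f)\ge\hat V-2fT$. Choose $M$ so large that the gain in (16) absorbs the last term above. Then

$$U(\mu)-u_*\ge f\tau_*\big(\tfrac34\rho M-3\rho-6\big)>0,$$

a contradiction. ∎

## E. Small Radii

**Lemma 8.** *Along any sequence with $d\to\infty$ and $\rho\to0$, $T$ is eventually constant.*

*Proof.* Put

$$Z_*=Z(\beta_*),\qquad N_*=Z_*-1,\qquad \lambda=N_*/Z_*,\qquad B=\beta_*u_*,\qquad n_*=B/(2\lambda).$$

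By (1), each of $N_*$, $\lambda$ and $\rho$ is asymptotic to $\beta_*^2/(2d)\to0$, and $1\le n_*\to1$. With $\varphi(x)=e^x-1-x$, define

$$b=\min(\tau_*/T,4),\qquad a=b\beta_*\langle X,\mathbf c\rangle,\qquad N=\mathbb E'\varphi(b\beta_*t),\qquad \epsilon=\beta_*|\mathbf c|^2\le B .$$

Monotonicity of $V_\mu$ in $\tau$ gives

$$\beta_*U(\mu)\ge\mathbb E\,\frac{\log(1+a+N)+\rho\mathbf 1_{b<4}}b.\tag{17}$$

**Step 1: a kernel inequality.** The kernel

$$Q=\frac{\sqrt{bb'}}{\bar b}\,\varphi\big(\beta_*\sqrt{bb'}\,t\big)$$

is PD on $\mathbb R^d\times(0,\infty)$. The function $\varphi(x)/x^2=\int_0^1(1-s)e^{sx}ds$ is log-convex, and $\varphi(\theta x)\le\theta\varphi(x)$ for $0\le\theta\le1$. Together these give $Q^2\le\varphi(b\beta_*t)\,\varphi(b'\beta_*t)$.

Place the measure $\zeta=\sigma+\delta_{2\mathbf c}+\delta_{-2\mathbf c}$ at $b'=1$, and let $f=\int Q\,d\zeta$. For bounded $g\ge0$,

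$$\mathbb E[g^2N]\ge\mathbb E[gg'Q]\ge2\mathbb E[gf]-\iint Q\,d\zeta\,d\zeta .$$

Since $N$ is continuous and positive on the support of $\mu$, we may take $g=f/N$. Eventually,

$$\mathbb E[f^2/N]\le N_*+4\big(Z(2\beta_*|\mathbf c|)-1\big)+4(\cosh4\epsilon-1)\le N_*+\epsilon.\tag{18}$$

Here we used $\epsilon\to0$ and $Z(2\beta_*|\mathbf c|)-1\le4|\mathbf c|^2N_*=o(\epsilon)$.

Put $v=f\sqrt{b/Z_*}$ and $v_*=N_*/\sqrt{Z_*}$. Jensen's inequality applied to the series (1) gives $Z(\sqrt b\,\beta_*)-1\ge N_*b^{n_*}$. Also $\cosh(2a/\sqrt b)-1\ge(4/b)(\cosh a-1)$. Therefore

$$v\ge v_*\frac{2b^{1+n_*}}{1+b}+3(\cosh a-1).\tag{19}$$

**Step 2: a scalar inequality.** We claim that

$$\log(1+a+N)-\frac a{Z_*}+\frac{v^2}N+\rho\mathbf 1_{b<4}\ \ge\ b(B+\lambda),\tag{20}$$

with strict inequality unless $b=1$. Granting this, divide by $b$ and average. By (17), (18) and $\mathbb E[a/b]=\epsilon$, we get $U(\mu)>u_*$ unless $T=\tau_*$ almost surely, as required.

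*Case $|a|\ge1/2$.* Let $R=\log(1+a+N)-a$, which is nonnegative by Jensen's inequality. We have $v\ge0.23e^{|a|}$ and $N\le2e^{R+|a|}$. Considering whether $R\ge|a|/2$ shows that $R+v^2/N\ge|a|/40$. So the left side of (20) is at least $(1/40-\lambda)/2$, while the right side tends to zero.

*Case $|a|<1/2$.* Let $\Psi(x)=\inf_{n>0}\{\log(1+n)+x^2/n\}$. If $x=2\sinh(R/2)$, then $\Psi'(x)=2e^{-R/2}$. Thus $\Psi$ is increasing and $\Psi''\ge-1$. Moreover,

$$\Psi(v_*)=B+\lambda-\rho,\qquad v_*\Psi'(v_*)=2\lambda,\qquad \Psi'(v_*)\to2 .$$

The first three terms of (20) sum to at least $-a^2+\lambda a+\Psi(v/\sqrt{1+a})$. Put

$$w=\frac{2b^2}{1+b}+(n_*-1)(b-1),\qquad h=v_*(w-1)=O(\lambda|b-1|).$$

Since $\frac{2b^2}{1+b}\log b\ge b\log b\ge b-1$, we have $2b^{1+n_*}/(1+b)\ge w$. So (19) gives

$$\frac v{\sqrt{1+a}}-v_*\ \ge\ h-\tfrac12(v_*+h)a+1.2a^2 .$$

Insert this in the quadratic Taylor lower bound for $\Psi$ at $v_*$. The terms $\pm\lambda a$ cancel, and the first three terms of (20) sum to at least

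$$\Psi(v_*)+2\lambda(w-1)+a^2-|ah|-h^2\ \ge\ b(B+\lambda)-\rho+\lambda(b-1)^2\Big(\frac1{1+b}-o(1)\Big).$$

This proves (20) for $b<4$. At $b=4$, the last term is $(9/5-o(1))\lambda>\rho$. ∎

## F. Proofs of the Main Results

**Proof of Theorem 1.** We claim that, for all large $d$ and all $\tau_*\ge\tau_0>0$, every minimizer of $U$ has constant temperature. Otherwise, take a sequence of counterexamples with $d\to\infty$. Along a subsequence, $\rho$ tends to a positive number, to infinity, or to zero. These cases contradict Lemmas 5, 7 and 8, respectively. By (3), it follows that $\sigma$ is the unique minimizer of $U$, with value $u_*$.

Given $(X,T)$, choose $\tau_*=\mathbb ET$, and let $\tau_0>0$ be a lower bound for $T$. Then

$$\mathbb EV_\mu(X,T)+\rho\mathbb ET\ \ge\ U(\mu)\ \ge\ u_*=\Phi(\mathbb ET)+\rho\mathbb ET .$$

Equality forces $\mu=\sigma$, and strict convexity of $\Phi$ then forces $T$ to be constant. The converse is immediate. ∎

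**Proof of Corollary 1.** Theorem 1 gives $F\ge\Phi(\mathbb ET)+\rho\mathbb ET-1$. Part 1 follows, including the equality case.

For part 2, all optimal temperatures lie in the compact interval $[\tau_0,\max(\tau_0,2/\rho)]$. On this interval, adding an anchor's own views to its negatives changes the loss by $O(1/n)$, uniformly. The functional $F$ is weakly continuous there. Comparison with aligned, asymptotically uniform configurations shows that every limit of the empirical laws of $(X,X^+,T)$ minimizes $F$. By part 1, the feature laws $\mu_n$ converge to $\sigma$.

Hence $V_{\mu_n}(x,\tau)\to\Phi(\tau)$ uniformly in $(x,\tau)$. Up to an additive constant, each $\tau_i$ therefore minimizes a function that converges to $\Phi(\tau)+\rho\tau$, uniformly in $\tau$ and $i$. The limit has the unique minimizer $\tau^\star$, so $\max_i|\tau_i-\tau^\star|\to0$. ∎
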